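\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\tcbset{colback=gray!10!white,colframe=black,boxrule=0.5pt}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathcal{E}_X}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Open Question}
\newtheorem*{remark*}{Remark}

\title{Tight Rates for Reconstruction under\\ Approximate Distance Queries}
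\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reconstructor searches for a hidden point of a bounded convex set by asking for its distances from other points of the set. The answers carry a multiplicative error $\epsilon\ge0$ and a small additive error $\delta>0$. Moran and Nesterova found the limit of the optimal reconstruction error and asked how fast it is approached. They proved an exponential lower bound for $\epsilon>0$ and a doubly exponential one for $\epsilon=0$, while their strategy converges polynomially. We determine the rate for every bounded convex set when $\epsilon>0$, and for every one of dimension other than three when $\epsilon=0$. Our first result is that the excess error after $T$ queries is $2^{-\Theta(T)}$ whenever $\epsilon>0$ or the dimension is at least four. The same holds for $C^2$ and for strictly convex bodies in dimension three. Thus the doubly exponential rate, recently shown to be correct for linear queries, fails for distance queries. Our second result settles the plane for $\epsilon=0$: the excess error is $2^{-2^{\Theta(T)}}$, unless the set has a straight-sided corner of exactly $120^\circ$, in which case it is $2^{-\Theta(T)}$.
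\end{abstract}

\section{Introduction}

The \emph{reconstruction game} of Moran and Nesterova~\cite{MN} is played on a metric space $X$. One player names points of $X$, and the other reports their distances from a secret point, up to a multiplicative error $\epsilon$ and an additive error $\delta$. After $T$ rounds the first player estimates the secret. The game models localization from range measurements with bounded errors. It also models the attacks on noisy databases that go back to Dinur and Nissim~\cite{DN}.

Additive noise puts a floor under the error of any estimate, and this floor is computed in~\cite{MN}. It is also shown there that in convex Euclidean sets the floor is not reached in finitely many rounds, the only exception being intervals with $\epsilon=0$. The rate of convergence was left open. Filmus, Moran and Nesterova~\cite{FMN} later proved that the rate is doubly exponential for \emph{linear} queries with additive noise, and asked whether their upper-bound techniques extend to distance queries. We strengthen the qualitative theorem of~\cite{MN} to two results with matching bounds.

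\paragraph{Exponential convergence (Theorem~\ref{thm:exp}).}
In every bounded convex set the error converges at least exponentially fast. This is optimal under multiplicative noise. From dimension four on, it is also optimal under purely additive noise, whatever the shape of the set.

\paragraph{A dichotomy in the plane (Theorem~\ref{thm:plane}).}
Under purely additive noise, a planar convex set has either an exponential or a doubly exponential rate. A single local feature of its boundary decides which.

\subsection{Problem Setup and Main Results}

Let $X$ be a bounded convex subset of a Euclidean space. Its dimension $n$, its interior and its boundary are taken in its affine hull.

\begin{tcolorbox}[title=The Reconstruction Game]
In round $t=1,\dots,T$ the \emph{reconstructor} picks $q_t\in X$, knowing all earlier answers, and the \emph{responder} replies with a number $r_t$. A point $x\in X$ is \emph{feasible} if, for every round $t$ played so far,
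\[
r_t\le(1+\epsilon)|x-q_t|+\delta\quad\text{and}\quad |x-q_t|\le(1+\epsilon)r_t+\delta .
\]
The set $\Phi$ of feasible points must stay nonempty. Finally the reconstructor names $\hat x\in X$ and incurs the error $\sup_{x\in\Phi}|x-\hat x|$.
\end{tcolorbox}

Let $\OPT_X(T,\epsilon,\delta)$ be the infimum of the worst-case error over deterministic reconstructors, and let $\OPT_X(\epsilon,\delta)$ be its limit as $T\to\infty$. Put $D=(2+\epsilon)\delta$. In a compact metric space the limit is the largest Chebyshev radius of a set of diameter at most $D$ \cite[Theorem~2]{MN}. For convex $X$ and small $\delta$ it is $D\sqrt{n/(2n+2)}$, the circumradius of a regular simplex of side $D$.

\subsection{Excess Reconstruction Error}

We study the \emph{excess error}
\[
\Ex(T):=\OPT_X(T,\epsilon,\delta)-\OPT_X(\epsilon,\delta)
\]
as $T\to\infty$, with $X,\epsilon,\delta$ fixed. Implied constants may depend on these three. The proof of \cite[Theorem~6]{MN} shows that, for all sufficiently small $\delta>0$,
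\begin{equation}\label{eq:known}
\Ex(T)\ge 2^{-O(T)}\ \text{ if }\epsilon>0,\ n\ge1,
\qquad
\Ex(T)\ge 2^{-2^{O(T)}}\ \text{ if }\epsilon=0,\ n\ge2 .
\end{equation}
The only earlier upper bound that we know of in these cases is $O(T^{-1/n})$, which follows from the covering argument of~\cite{MN}.

Say that $X$ has a \emph{straight corner of angle $\varphi$} if, near some point $p$, its closure coincides with the intersection of two half-spaces whose boundaries pass through $p$ and meet at interior angle $\varphi\in(0^\circ,180^\circ)$. Vertices of polygons and edges of polyhedra are examples.

\begin{tcolorbox}[title=Exponential Convergence]
\begin{theorem}\label{thm:exp}
Let $X$ be a bounded convex set of dimension $n\ge1$, and let $\epsilon\ge0$. For all sufficiently small $\delta>0$ we have $\Ex(T)\le2^{-\Omega(T)}$. Moreover,
\[
\Ex(T)=2^{-\Theta(T)}
\]
in each of the following cases:
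\begin{enumerate}
\item[(i)] $\epsilon>0$;
\item[(ii)] $\epsilon=0$ and $n\ge4$;
\item[(iii)] $\epsilon=0$, $n=3$, and either some nonempty open subset of $\partial X$ contains no line segment, or $X$ has a straight corner of angle at most $146^\circ$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The lower bound in (i) is the one in~\eqref{eq:known}. The upper bound and the lower bounds in (ii) and (iii) are new. When $\epsilon=0$ and $n=1$, the excess error vanishes after one query~\cite{MN}. The plane behaves differently from all of these cases.

\begin{tcolorbox}[title=The Planar Dichotomy]
\begin{theorem}\label{thm:plane}
Let $X$ be a bounded convex set of dimension $2$, and let $\epsilon=0$. For all sufficiently small $\delta>0$,
\[
\Ex(T)=\begin{cases}
2^{-\Theta(T)}&\text{if $X$ has a straight corner of angle }120^\circ,\\
2^{-2^{\Theta(T)}}&\text{otherwise.}
\end{cases}
\]
\end{theorem}
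\end{tcolorbox}

\begin{remark*}
For $\epsilon=0$ the exponential rate is caused by the rule that queries lie in $X$. If queries were allowed in a fixed neighborhood of the closure of $X$, the proof of~\eqref{eq:square} below would give doubly exponential convergence in every dimension.
\end{remark*}

\paragraph{Organization.}
Section~\ref{sec:examples} gives examples, Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:notation}--\ref{sec:plane} contain the proofs. Three geometric lemmas and the verification of two examples are deferred to Appendix~\ref{app}.

\section{Examples}\label{sec:examples}

\subsection{Dimension and Shape}

Let $\epsilon=0$ and let $\delta$ be small. We count the queries needed to bring the excess error below $\eta$.

\begin{example}[Balls and cubes]
The disk and the square need $\Theta(\log\log\frac1\eta)$ queries. The ball and the cube of any dimension $n\ge3$ need $\Theta(\log\frac1\eta)$.
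\end{example}

\begin{example}[Regular polygons]
The regular hexagon needs $\Theta(\log\frac1\eta)$ queries. Every other regular polygon needs $\Theta(\log\log\frac1\eta)$.
\end{example}

Theorem~\ref{thm:exp}(iii) covers every body with a $C^2$ boundary, since such a boundary is positively curved near a point farthest from the origin. It does not cover all three-dimensional bodies, and we leave the remaining ones open.

\begin{question}
Is $\Ex(T)=2^{-\Theta(T)}$ for every bounded convex set of dimension $3$, when $\epsilon=0$ and $\delta$ is small?
\end{question}

\subsection{Beyond Convex Sets}

Two small examples concern general metric spaces. Both are verified in Appendix~\ref{app:examples}. A space is \emph{$(\epsilon,\delta)$-pseudo-finite} if $\Ex(T)=0$ for some $T$. Open Question~11 of~\cite{MN} asks whether a totally bounded space that is pseudo-finite for all parameters must be finite. The answer is no.

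\begin{example}\label{ex:pseudo}
The compact set $\{0\}\cup\{2^{-2^k}:k\ge1\}\subset\RR$ is $(\epsilon,\delta)$-pseudo-finite for all $\epsilon,\delta\ge0$.
\end{example}

The limit formula is stated in~\cite{MN} for all totally bounded spaces. We quoted it for compact spaces because of the next example. For convex sets, closed or not, the value of the limit also follows from Section~\ref{sec:upper}.

\begin{example}\label{ex:incomplete}
Let $X=\{-1/k,\ 1+1/k:k\ge1\}\subset\RR$, $\epsilon>0$ and $D=1$. Every subset of diameter at most $D$ has Chebyshev radius at most $1/2$, yet $\OPT_X(\epsilon,\delta)\ge1$.
\end{example}

\section{Technical Overview}\label{sec:overview}

\subsection{Proof of Theorem~\ref{thm:exp}}

\paragraph{Upper Bound.}
Excess error is always due to $n+1$ feasible points whose enclosing ball is too large. As in~\cite{FMN}, after a coarse search all such tuples lie within a small distance $\alpha$ of one regular simplex. Querying a net of bounded size near its vertices halves $\alpha$.

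\paragraph{Lower Bound.}
When $\epsilon=0$, a query on the extension of an edge acts like a linear query, and measures that edge to accuracy $O(\alpha^2)$. Such a query is unavailable if the edge is a chord that leaves $X$ transversally at both ends. The responder therefore looks for a simplex that can slide along $\partial X$, to first order, with each vertex moving perpendicularly to all of its edges other than these chords. It keeps a family of slightly enlarged copies of the simplex, indexed by an interval of length $\tau$. Each query costs a constant fraction of the interval, until the length drops to the scale $\tau^2$ of the second-order terms. This takes $\Omega(\log\frac1\tau)$ rounds.

The main task is to find a sliding simplex in an arbitrary convex set. Four vertices on the boundary impose four tangency conditions, and span up to six chords, each of which gives a degree of freedom. This suffices for $n\ge4$. With three boundary vertices the two counts are equal, and for $n=3$ we force a linear dependence by solving an extremal problem.

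\subsection{Proof of Theorem~\ref{thm:plane}}

A small equilateral triangle can slide only at a straight $120^\circ$ corner. Without such a corner, a triangle that touches the boundary and agrees with the earlier measurements is essentially determined. The reconstructor queries near its vertices. The responder must then concede a very accurate location, or move away from that triangle. Moving away takes a vertex into the interior, deep enough that its edges can be measured from then on. Once two vertices are deep, every three queries square the error.

\section{Related Work}\label{sec:related}

\paragraph{The Responder's Perspective.}
The lower bounds~\eqref{eq:known} are proved in~\cite{MN} by preserving a neighborhood of a regular simplex, which is translated or rotated after each query. The rotation strategy is adapted to linear queries in~\cite{FMN}, where it gives the optimal rate. Our responder also preserves nearly regular simplices, and it uses the consistency criterion of~\cite{MN}. The new element is its use of the boundary. Comparing constraints with degrees of freedom to find an infinitesimal motion is a standard device of rigidity theory.

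\paragraph{The Reconstructor's Perspective.}
Bounding the diameter by querying a net is the method of~\cite{MN}, where an exponential rate for $\delta=0$ is also noted. From~\cite{FMN} we take the notions of witness and core, the robust form of Jung's theorem~\cite{Jung}, and the idea of squaring the error by measuring along edges. The upper bound of Theorem~\ref{thm:exp} is a short combination of these ideas. Theorem~\ref{thm:plane} needs a variant of the robust Jung theorem with no assumption on the diameter of the witness, Lemma~\ref{lem:jung}(b), so we include a complete proof.

\section{General notation and basic facts}\label{sec:notation}

We assume that $X\subset\RR^n$ has nonempty interior, and write $K$ for its closure. Thus $\inte K\subset X$. Put $\lambda=(1+\epsilon)^2$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $T$ or on the course of the game.

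\begin{claim}[\cite{MN}]\label{cl:shell}
After a query $q$, all feasible points $x,y$ satisfy
\begin{equation}\label{eq:shell}
|y-q|\le\lambda|x-q|+D .
\end{equation}
Conversely, if a nonempty set $S$ of feasible points satisfies~\eqref{eq:shell} for all $x,y\in S$, then some answer to $q$ keeps all of $S$ feasible.
\end{claim}

\begin{proof}
The answer $(1+\epsilon)a+\delta$ imposes exactly the condition $a\le|x-q|\le\lambda a+D$. This gives~\eqref{eq:shell}. For the converse take $a=\inf_{x\in S}|x-q|$.
\end{proof}

Unless stated otherwise we rescale so that $D=1$, and we take $\delta$ so small that the rescaled $K$ contains a ball of radius $2$. A \emph{unit simplex} is a tuple $v=(v_0,\dots,v_n)$ in $\RR^n$ with all pairwise distances equal to $1$. Its circumradius is $R=\sqrt{n/(2n+2)}$. For tuples we write $\|x-v\|=\max_i|x_i-v_i|$.

Let $\rad S$ be the radius of the smallest ball containing $S$. Its center lies in the closed convex hull of $S$, so the infimum of the error over final guesses is $\rad\Phi$. By Helly's theorem, $\rad\Phi$ is the supremum of the radii of $(n+1)$-tuples in $\Phi$. Since the centroid minimizes the mean squared distance,
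\begin{equation}\label{eq:variance}
(\rad\{x_0,\dots,x_n\})^2\ge\frac1{(n+1)^2}\sum_{i<j}|x_i-x_j|^2 .
\end{equation}
By Claim~\ref{cl:shell} the responder can keep a unit simplex feasible forever. Hence $\OPT_X(T,\epsilon,\delta)\ge R$.

A \emph{witness} is an $(n+1)$-tuple of radius at least $R$. The \emph{core} $W$ is the set of all points of feasible witnesses, and it can only shrink during the game. If it becomes empty then $\rad\Phi\le R$ and the reconstructor can stop, so in the upper bounds we assume $W\neq\emptyset$. A position is \emph{$\alpha$-localized} at a unit simplex $v$ if every feasible witness $x$ can be ordered so that $\|x-v\|\le\alpha$. In such a position $\rad\Phi\le R+\alpha$.

\begin{lemma}[Stability in Jung's theorem]\label{lem:jung}
There is $C_0=C_0(n)\ge1$ such that the following hold for every $\eta\ge0$ and every witness $x$.
\begin{enumerate}
\item[(a)] If $\diam x\le1+\eta$, then $\|x-v\|\le C_0\eta$ for some unit simplex $v$.
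\item[(b)] If $v$ is a unit simplex and $|x_k-v_i|\le1+\eta$ for all $k,i$, then $x$ can be ordered so that $\|x-v\|\le C_0\eta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:jung}. Applying (a) to one feasible witness and then (b) to all of them recovers the robust Jung theorem of~\cite{FMN}. With $C_1=C_0(1+C_0)$, it reads
\begin{equation}\label{eq:localize}
\diam W\le1+\eta\quad\Longrightarrow\quad\text{the position is $C_1\eta$-localized.}
\end{equation}

\section{Proof of Theorem~\ref{thm:exp}}

\subsection{Upper bound via local nets}\label{sec:upper}

\begin{lemma}[Halving]\label{lem:halve}
From an $\alpha$-localized position, the reconstructor can reach an $\alpha/2$-localized one with a number of queries that depends only on $n$ and $\epsilon$.
\end{lemma}

\begin{proof}
Let $\rho=\alpha/(2C_1(1+\lambda))$, and query a maximal $\rho$-separated subset of $W$. Since $W$ is covered by $n+1$ balls of radius $\alpha$, this subset has at most $(n+1)(1+2\alpha/\rho)^n$ points. Let $x,y$ lie in the new core. Some query $q$ is within $\rho$ of $x$, so~\eqref{eq:shell} gives $|x-y|\le1+(1+\lambda)\rho$. Now apply~\eqref{eq:localize}.
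\end{proof}

The initial position is $(\diam X)$-localized at any unit simplex in $X$. Repeated halving gives $R\le\OPT_X(T,\epsilon,\delta)\le R+C2^{-cT}$. So the limit is $R$, and the upper bound follows. Together with~\eqref{eq:known}, this also proves case (i). From here through Section~\ref{sec:plane}, $\epsilon=0$.

\subsection{Lower bound via sliding simplices}

Let $v$ be a unit simplex. For each $i$ the vectors $v_i-v_j$, $j\ne i$, form a basis. So any numbers $a_{ij}$, $i\ne j$, determine unique vectors $w_0,\dots,w_n$ with
\[
\ip{w_i}{v_i-v_j}=a_{ij}.
\]
We call $w$ a \emph{motion} if $a_{ij}=-a_{ji}$, that is, if $\ip{w_i-w_j}{v_i-v_j}=0$ for all $i,j$. A pair $\{i,j\}$ is \emph{active} if $a_{ij}\ne0$. If $o$ is the center of $v$, then $\sum_j(v_j-o)=0$ and $\sum_j(v_j-o)(v_j-o)^{\mathsf T}=\frac12\mathrm{Id}$. Therefore, for every vector $\nu$,
\begin{equation}\label{eq:frame}
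\ip{w_i}{\nu}=-2\sum_{j\ne i}\ip{\nu}{v_j-o}\,a_{ij}.
\end{equation}

\begin{definition}
A unit simplex $v$ in $K$ \emph{slides} if it has a nonzero motion $w$ such that:
\begin{enumerate}
\item[(S1)] $\dist(v_i+tw_i,K)=O(t^2)$ as $t\downarrow0$, for every $i$;
\item[(S2)] whenever $a_{ij}\ne0$, the vertex $v_i$ lies on $\partial K$, and $K$ has an outer normal $\nu$ there with $\ip{\nu}{w_i}=0$ and $\ip{\nu}{v_i-v_j}>0$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:slide}
If some unit simplex in $K$ slides, then $\Ex(T)\ge2^{-O(T)}$.
\end{proposition}

\begin{proof}
\textbf{Step I: a family of enlarged simplices.}
There is an active pair, so we can choose numbers $\ell_{ij}=\ell_{ji}$ that equal $-1$ on all inactive pairs and satisfy $\sum_{i<j}\ell_{ij}=1$. Take vectors $y_i$ with $\ip{y_i}{v_i-v_j}=\ell_{ij}/2$. Then $\ip{y_i-y_j}{v_i-v_j}=\ell_{ij}$. Since $K$ contains a ball of radius $2$, some translate $v+b$ lies in $\inte K$. Add $Nb$ to every $y_i$, for a large constant $N$. This does not change the differences $y_i-y_j$, and it ensures that $v_i+y_i/N\in\inte K$.

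We fix a large constant $M$, and then consider sufficiently small $\tau>0$. For $t\in[0,\tau]$ put
\[
\sigma=M\tau^2,\qquad p_i(t)=v_i+tw_i,\qquad x_i(t)=p_i(t)+\sigma y_i .
\]
By (S1), $p_i(t)=k+e$ with $k\in K$ and $|e|\le C\tau^2$, where $C$ does not depend on $M$. Thus
\[
x_i(t)=(1-\sigma N)\,k+\sigma N\Bigl(k+\frac{y_i}N+\frac e{\sigma N}\Bigr).
\]
The point in the last parentheses is within $O(\tau+1/M)$ of $v_i+y_i/N$, so it lies in $\inte K$. Hence $x_i(t)\in\inte K\subset X$.

For $i\ne j$ and $t,t'\in[0,\tau]$, expanding the square gives
\begin{equation}\label{eq:expand}
|x_i(t)-x_j(t')|^2=1+2(t-t')a_{ij}+2\sigma\ell_{ij}+|tw_i-t'w_j+\sigma(y_i-y_j)|^2 .
\end{equation}
The last term is at most $\sigma$ if $M\ge(1+2\max_i|w_i|)^2$ and $\tau$ is small. Consequently
\begin{equation}\label{eq:inactive}
|x_i(t)-x_j(t')|\le1\qquad\text{if $\{i,j\}$ is inactive or $i=j$.}
\end{equation}
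Summing~\eqref{eq:expand} with $t=t'$ and using~\eqref{eq:variance}, we see that every tuple $x(t)$ has squared radius at least $R^2+2\sigma/(n+1)^2$. Its radius is therefore at least $R+c\tau^2$.

\smallskip\noindent\textbf{Step II: the active pairs.}
Let $a_{ij}\ne0$, let $\nu$ be as in (S2), and let $q\in K$. Put $z=q-p_i(t)$ and $u=p_i(t)-p_j(t)$. Then $\ip z\nu\le0$, while $\ip u\nu\ge c$ and $|u|=1+O(\tau^2)$. Hence $\ip zu\le(1-c)|z||u|$, and so $|z+u|^2\le(|z|+|u|)^2-2c|z||u|$. Since $|z|$ is bounded, $|z+u|\le|z|+|u|-c|z|$. Now $z+u=q-p_j(t)$, so for all $t,t'\in[0,\tau]$,
\begin{equation}\label{eq:active}
|q-x_j(t')|-|q-x_i(t)|\le1-c\,|q-p_i(t)|+C|t-t'|+C\tau^2 .
\end{equation}

\smallskip\noindent\textbf{Step III: the strategy.}
The responder maintains an interval $I\subset[0,\tau]$ such that $S(I)=\{x_i(t):t\in I,\ 0\le i\le n\}$ is feasible. Initially $I=[0,\tau]$. Let $L$ be the current length, let $q$ be the next query, and let $\theta\le1/4$ be a constant chosen below. We claim that some subinterval $I'$ of length $\theta L$ satisfies
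\[
|q-p_i(t)|\ge cL\qquad\text{for all $t\in I'$ and all $i$ with $w_i\ne0$,}
\]
with $c$ independent of $\theta$. The inequality is automatic if $|q-v_i|\ge1/3$, which leaves at most one index $i$. For that index, $|q-p_i(t)|\ge|w_i||t-t_0|$, where $v_i+t_0w_i$ is the projection of $q$ onto the line $v_i+\RR w_i$. Place $I'$ at the end of $I$ farther from $t_0$. Then $|t-t_0|\ge L/4$ on $I'$, which proves the claim.

For $t,t'\in I'$ the right side of~\eqref{eq:active} is at most $1-cL+C\theta L+C\tau^2$. Fix $\theta$ small. Then this is at most $1$ whenever $L\ge C_2\tau^2$, for a suitable constant $C_2$. Together with~\eqref{eq:inactive} and the triangle inequality, this verifies~\eqref{eq:shell} on $S(I')$. So the responder can keep $S(I')$ feasible.

For large $T$, take $\tau=\theta^T/C_2$. During $T$ rounds the length never falls below $\theta^T\tau=C_2\tau^2$, so some tuple $x(t)$ survives. Hence $\Ex(T)\ge c\,\theta^{2T}$.
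\end{proof}

It remains to construct sliding simplices.

\subsection{Case $n\ge4$ (counting argument)}

Call a boundary point $x$ \emph{good} if it lies on a ball contained in $K$. At a good point the outer unit normal $\nu(x)$ is unique, and $\dist(x+tw,K)=O(t^2)$ for every $w\perp\nu(x)$. If $x,y$ are good and $\nu(x)\ne\nu(y)$, then $\ip{\nu(x)}{x-y}>0$, since otherwise $\nu(x)$ would also be a normal at $y$. Alexandrov's theorem states that a convex function has a second-order Taylor expansion almost everywhere \cite[Section~6.4]{EG}. So when part of $\partial K$ is the graph of a convex function, the graph point above almost every point of the domain is good.

\begin{lemma}[Four contacts]\label{lem:four}
Let $n\ge3$. Suppose that four vertices of a unit simplex in $K$ are good boundary points, and that no three of them have the same normal. Then the simplex slides.
\end{lemma}

\begin{proof}
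Label these vertices $1,2,3,4$, with normals $\nu_1,\dots,\nu_4$. Consider the motions in which only pairs $\{i,j\}\subset\{1,2,3,4\}$ with $\nu_i\ne\nu_j$ may be active. All other vertices then have $w_i=0$. Such a motion satisfies (S1) and (S2) as soon as the four linear equations $\ip{w_i}{\nu_i}=0$ hold. If at least five pairs are allowed, these equations have a nonzero solution.

Otherwise we may assume $\nu_1=\nu_2=\nu$ and $\nu_3=\nu_4=\mu\ne\nu$. Choose nonzero vectors $(s_1,s_2)$ and $(s_3,s_4)$ with
\[
s_1\ip\mu{v_1-o}+s_2\ip\mu{v_2-o}=0,\qquad s_3\ip\nu{v_3-o}+s_4\ip\nu{v_4-o}=0 .
\]
Set $a_{ij}=-a_{ji}=s_is_j$ for $i\in\{1,2\}$ and $j\in\{3,4\}$. All four equations follow from~\eqref{eq:frame}.
\end{proof}

For the rest of this section $K$ denotes the body before rescaling, and $D\to0$. We choose $p\in\partial K$ and look for a sliding unit simplex in $K_D=(K-p)/D$. These sets increase as $D$ decreases, and the closure of their union is the tangent cone $K_0$. In particular, each compact subset of $\inte K_0$ lies in $\inte K_D$ for small $D$.

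A \emph{facet} is a face of dimension $n-1$. Let $P$ be a compact convex set in the relative interior of a facet of $K_0$. Above $P$, the boundary of $K_D$ is the graph of a convex function $f_D\ge0$, with heights measured along the inner normal. These functions decrease to $0$ on a neighborhood of $P$. By convexity, both their maximum and their Lipschitz constant on $P$ tend to $0$. We extend $f_D$ from $P$ to the whole hyperplane with the same Lipschitz constant, in order to use the following lemma. Its proof is in Appendix~\ref{app:geom}.

\begin{lemma}[Lifting]\label{lem:lift}
Let $y_1,\dots,y_k\in\RR^{n-1}$ have pairwise distances $1$, and let $f:\RR^{n-1}\to\RR$ be $\kappa$-Lipschitz, with $\kappa$ sufficiently small in terms of $n$. There are maps $Y_i(h)=h+y_i+e_i(h)$ on $\RR^{n-1}$ such that, for every $h$, the graph points above $Y_1(h),\dots,Y_k(h)$ have pairwise distances $1$. Each $e_i$ has supremum norm and Lipschitz constant at most $C(n)\kappa^2$.
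\end{lemma}

For small $\kappa$, taking preimages under $Y_i$ at most doubles Lebesgue measure. In particular, the lifted points are all good for almost every $h$ for which the $Y_i(h)$ lie in $P$. We now verify the hypothesis of Lemma~\ref{lem:four} for all small $D$.

\paragraph{Case 1: $K$ has no facet.}
Let $p$ be good, so that $K_0$ is a half-space. Identify its boundary with $\RR^{n-1}$, let $P$ be the ball of radius $10$, and let $\kappa$ be the Lipschitz constant of $f_D$. Consider the closed set $B$ of pairs $(y,u)$, with $|y|\le5$ and $|u|=1$, such that $f_D$ is affine on $[y,y']$ for some $y'$ within $2C(n)\kappa^2$ of $y+u$.

If $f_D$ is differentiable at $y$, all such $y'$ lie in the projection of the face cut out by the tangent hyperplane at $y$. This face has dimension at most $n-2$. Hence the corresponding $u$ lie within $O(\kappa^2)$ of a linear hyperplane, and they form a set of spherical measure $O(\kappa^2)$. So $B$ has measure $O(\kappa^2)$.

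Since $n-1\ge3$, there are points $y_1=0,y_2,y_3,y_4$ in $\RR^{n-1}$ at pairwise distance $1$. Rotate them uniformly at random. By Fubini's theorem, for some rotation all six sets
\[
B_{ij}=\{y:(y,y_j-y_i)\in B\},\qquad i<j,
\]
have measure $O(\kappa^2)$. For small $D$ we can therefore choose $h$ with $|h|\le1$ such that $Y_i(h)\notin B_{ij}$ for all $i<j$, and such that the lifted points $v_1,\dots,v_4$ are good. No segment $v_iv_j$ lies in $\partial K_D$, so the four normals are distinct.

We still have to complete the simplex. Every proper face of a simplex is cut out by a supporting hyperplane. So the points $h+y_i$ are four vertices of a unit simplex whose other vertices lie in $K_0$ at height at least $c(n)>0$. The tuple $(v_1,\dots,v_4)$ is congruent to $(h+y_i)_i$ and within $o(1)$ of it. An isometry within $o(1)$ of the identity therefore carries this simplex to one with the vertices $v_1,\dots,v_4$. Its remaining vertices lie in $\inte K_D$ for small $D$.

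\paragraph{Case 2: $K$ has a facet $F$.}
Let $\nu$ be its outer unit normal. Let $p$ be a good point of $F$, viewed as a convex body in its own hyperplane. The sets $F_D=(F-p)/D$ then increase to a half-hyperplane $F_0\subset\nu^\perp$. The cone $K_0$ contains the $(n-2)$-dimensional subspace bounding $F_0$, so it is the product of that subspace and a planar cone. Thus
\[
K_0=\{x:\ip x\nu\le0,\ \ip x\mu\le0\}
\]
for a unit vector $\mu\ne-\nu$. We will find a unit simplex in $K_D$ with $v_1,v_2$ in the relative interior of $F_D$, and with $v_3,v_4$ good and outside $\nu^\perp$. Then $v_1,v_2$ are good with normal $\nu$, the normals at $v_3,v_4$ differ from $\nu$, and Lemma~\ref{lem:four} applies.

\emph{Suppose that $\mu=\nu$.} Choose $y_1,\dots,y_4\in\nu^\perp$ at pairwise distance $1$, with $y_1,y_2$ in the relative interior of $F_0$ and $y_3,y_4\notin F_0$. Lift them using a small $h$ for which the lifted points are good. Since $K_D\cap\nu^\perp=F_D\subset F_0$, these points are as required for small $D$. Complete the simplex as in Case~1.

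\emph{Suppose that $\mu\ne\nu$.} Then $K_0\cap\nu^\perp=F_0$. We first place a unit simplex $u$ in $K_0$. If $o$ is its center, the map $\xi\mapsto(\ip\xi{u_j-o})_{j=0}^n$ is a similarity onto the space of vectors with coordinate sum zero. Consider the pairs $(a,b)$ of such vectors in which $a$ is largest exactly at the indices $1,2$ and smallest exactly at $0$, and $b$ is largest exactly at $3,4$. These pairs form a convex set. Up to adding constant vectors, its closure contains the pairs
\[
a=b=(-1,0,\dots,0)\qquad\text{and}\qquad a=-b=(0,1,1,0,\dots,0).
\]
So every angle strictly between $0^\circ$ and $180^\circ$ occurs between $a$ and $b$, including the angle between $\nu$ and $\mu$. After an isometry, $u$ lies in $K_0$, its only vertices on $\nu^\perp$ are $u_1,u_2$, and its only vertices on $\mu^\perp$ are $u_3,u_4$. Also $\ip\nu{u_0-o}<0$. As $u_0-o$ is orthogonal to $U=\operatorname{span}\{u_j-u_1:j=2,3,4\}$, we have $\nu\notin U$.

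Apply Lemma~\ref{lem:lift} to the two points $u_3,u_4$ in $\mu^\perp$. It gives good points $v_3,v_4$ of $K_D$ at distance $1$ that tend to $u_3,u_4$. There is a unit vector $\nu'\to\nu$ with
\[
\ip{\nu'}{u_2-u_1}=0,\qquad\ip{\nu'}{u_j-u_1}=\ip\nu{v_j}\quad(j=3,4).
\]
Indeed, these equations determine the component of $\nu'$ in $U$, which tends to that of $\nu$. We obtain a unit vector by adding a multiple of the nonzero component of $\nu$ in $U^\perp$.

The pairs of unit vectors $(\nu',u_4-u_3)$ and $(\nu,v_4-v_3)$ have equal inner products and tend to the same linearly independent pair. So an orthogonal map $Q\to\mathrm{Id}$ takes the first pair to the second. The points $v_j=v_3+Q(u_j-u_3)$ form a unit simplex that extends $v_3,v_4$ and tends to $u$. For $j=1,2$ we have $\ip\nu{v_j}=\ip\nu{v_3}+\ip{\nu'}{u_j-u_3}=0$. Hence, for small $D$, the points $v_1,v_2$ lie in the relative interior of $F_D$, and the vertices other than $v_1,\dots,v_4$ lie in $\inte K_D$. This proves case (ii).

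\subsection{Case $n=3$ (extremal argument)}

\paragraph{An open set without segments.}
Let $p$ be a good point of this open subset of $\partial K$. In suitable coordinates $(y,z)\in\RR^2\times\RR$, the set $K_D$ is given in the ball of radius $10$ by $G\le0$, where $G(y,z)=f_D(y)-z$. For small $D$, this part of $\partial K_D$ contains no segment.

Consider the unit simplices with $v_0=(0,0,s)$, $0\le s\le2$, and $G(v_i)\ge0$ for $i=1,2,3$. They form a compact set, and we take one that maximizes $s$. A simplex with its base in the plane $z=0$ qualifies, so $s\ge\sqrt{2/3}$. On the other hand, the centroid of the base has height at most $o(1)$ and is at distance $\sqrt{2/3}$ from $v_0$. So $s\to\sqrt{2/3}$ and the base becomes horizontal as $D\to0$. In particular $s<2$ and $v_0\in K_D$.

For $i=1,2,3$ let $r_i=v_i-v_0$, let $\xi_i$ be a subgradient of the convex function $G$ at $v_i$, and let $m_i=r_i\times\xi_i$. Since $\xi_i\to(0,0,-1)$, the $m_i$ are within $o(1)$ of three horizontal vectors of length $1/\sqrt3$ at mutual angles $120^\circ$. So any two of them are linearly independent for small $D$, which we now fix.

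Let $Q(\omega)$ be the rotation about the axis $\omega$ through the angle $|\omega|$. Then $Q(\omega)r=r+\omega\times r+O(|\omega|^2)$, and the subgradient inequality gives
\begin{equation}\label{eq:torque}
G(v_0+Q(\omega)r_i)\ge G(v_i)+\ip\omega{m_i}-C|\omega|^2 .
\end{equation}
No $\omega$ makes all three left sides positive, since the rotated simplex could then be raised. By independence, any two of them can be made positive by an arbitrarily small $\omega$. It follows that $G(v_i)=0$ for $i=1,2,3$. It also follows that $m_1,m_2,m_3$ are linearly dependent, since otherwise all three left sides could be made positive.

Take $\omega\ne0$ orthogonal to all three $m_i$, and put $w_0=0$ and $w_i=\omega\times r_i$. This is a nonzero motion, and the pairs containing $0$ are inactive. For $i\ge1$, the vector $\xi_i$ is an outer normal at $v_i$ with $\ip{\xi_i}{w_i}=\ip\omega{m_i}=0$. For distinct $i,j\ge1$ we have $\ip{\xi_i}{v_i-v_j}>0$, as otherwise the segment $v_iv_j$ would lie in $\partial K_D$. This proves (S2).

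For (S1), choose $\omega'$ with $\ip{\omega'}{m_2}=\ip{\omega'}{m_3}=1$, and put $\omega_t=t\omega+Mt^2\omega'$ for a large constant $M$. For small $t>0$, \eqref{eq:torque} shows that $G(v_0+Q(\omega_t)r_i)>0$ for $i=2,3$. The remaining value cannot be positive, so $v_0+Q(\omega_t)r_1\in K_D$. This point is within $O(t^2)$ of $v_1+tw_1$. The same argument applies to $v_2$ and $v_3$, so $v$ slides.

\paragraph{A straight corner.}
It suffices to find a sliding simplex in the wedge $\{\ip x\nu\le0,\ \ip x\mu\le0\}$, where $-1<\ip\nu\mu\le\cos34^\circ<5/6$. As in Case~2 above, we represent $\nu,\mu$ by vectors $a,b\in\RR^4$ of coordinate sum zero.

First consider the convex set of pairs with $a$ largest exactly at $0,1$ and $b$ largest exactly at $2,3$. Its closure contains the pair $a=-b=(1,1,-1,-1)$ and the pair $a=(1,1,1,-3)$, $b=(-3,1,1,1)$. So it realizes every value $\ip\nu\mu\in(-1,-1/3)$. For these values there is a unit simplex with two vertices in the relative interior of each face of the wedge, and Lemma~\ref{lem:four} applies.

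Next take $a=(s,1,0,-1-s)$ and $b=(s',0,1,-1-s')$ with $s,s'\in(-2,1)$. The cosine of their angle tends to $5/6$ at $(s,s')=(1,1)$ and to $-2/3$ at $(1,-2)$, so this family realizes all remaining values. It gives a unit simplex in the wedge whose only vertex on $\nu^\perp$ is $v_1$ and whose only vertex on $\mu^\perp$ is $v_2$. Moreover $\ip\nu{v_2-o}=\ip\mu{v_1-o}=0$. Let $\{1,2\}$ be the only active pair. By~\eqref{eq:frame}, $w_1\perp\nu$ and $w_2\perp\mu$, so the simplex slides. This proves case (iii) and completes the proof of Theorem~\ref{thm:exp}.\qed

\section{Feasible-region calculus}

This section gives the reconstructor two more moves for $\epsilon=0$. By Lemma~\ref{lem:halve} we may start from a position that is $\alpha$-localized at some $v$, with $\alpha\le1/100$. The core then splits into \emph{clusters} $W_i=W\cap B(v_i,\alpha)$. Each feasible witness has one point in each cluster, and we order it accordingly.

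Whenever a move gives a localization with a smaller $\alpha$, we adopt it. Two core points belong to the same cluster exactly when their distance is below $1/2$, so we can label the new simplex in such a way that each $W_i$ only shrinks. Write $d(x)=\dist(x,\partial K)$ for $x\in\RR^n$. The \emph{depth} of $W_i$ is $\inf_{x\in W_i}d(x)$, and it never decreases.

\begin{lemma}[Measuring an edge]\label{lem:edge}
Suppose that $W_i$ has depth at least $H$, where $8\alpha\le H\le1$. Let $j\ne i$, $z_i\in W_i$, $z_j\in W_j$, and $u=(z_i-z_j)/|z_i-z_j|$. After the query $q=z_i+\frac H2u$, all $x\in W_i$ and $y\in W_j$ satisfy
\[
|x-y|-16\alpha^2\le\ip{x-y}u\le1+8\alpha^2/H .
\]
\end{lemma}

\begin{proof}
The query lies in $\inte K$. A vector with component $a>0$ along $u$ and orthogonal component of length $b$ has norm at most $a+b^2/(2a)$. For $x-y$ we have $a\ge1/2$ and $b\le4\alpha$, which gives the first inequality. For $q-x$ we have $a\ge H/4$ and $b\le2\alpha$. Using~\eqref{eq:shell},
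\[
\ip{q-y}u\le|q-y|\le1+|q-x|\le1+\ip{q-x}u+8\alpha^2/H ,
\]
which gives the second.
\end{proof}

If all clusters except possibly one have depth at least $H$, then every edge can be measured. Afterwards $\diam W\le1+24\alpha^2/H$. By~\eqref{eq:localize}, these $\binom{n+1}2$ queries achieve the update
\begin{equation}\label{eq:square}
\alpha\longmapsto24C_1\alpha^2/H .
\end{equation}

The second move makes the uncertainty small compared with the distance to any prescribed simplex, without knowing that distance in advance.

\begin{lemma}[Probing a simplex]\label{lem:probe}
Let $0<\theta\le1$, let $\tau>0$, and let $z$ be any unit simplex in $\RR^n$. With a number of queries that depends only on $n$ and $\theta$, the reconstructor can reach an $\alpha'$-localized position, $\alpha'\le\alpha$, in which
\[
\alpha'\le\tau\qquad\text{or}\qquad\alpha'\le\theta\|x-z\|\ \text{ for every feasible witness }x .
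\]
\end{lemma}

\begin{proof}
Choose $q_i\in W_i$ with $|q_i-z_i|\le\dist(z_i,W_i)+\tau$, and query these $n+1$ points. If the witness $x$ and the point $y$ are still feasible, then by~\eqref{eq:shell}
\[
|y-z_i|\le1+|x_i-q_i|+|q_i-z_i|\le1+|x_i-z_i|+2|q_i-z_i|\le1+3\|x-z\|+2\tau .
\]
Let $s$ be the infimum of $\|x-z\|$ over the feasible witnesses. By Lemma~\ref{lem:jung}(b), the position is $5C_0\max\{s,\tau\}$-localized. Applying Lemma~\ref{lem:halve} $\lceil\log_2(5C_0/\theta)\rceil$ times gives $\alpha'\le\theta\max\{s,\tau\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:plane}}\label{sec:plane}

\subsection{Case of a $120^\circ$ corner (sliding strategy)}

Place $v_1,v_2$ on the two sides of the corner, at distance $1/\sqrt3$ from its tip. Let $v_0$ be the point where the normals at $v_1$ and $v_2$ meet. This is a unit triangle, and it lies in $K$ for small $\delta$. Let $w$ be the velocity of a rotation about $v_0$. Then $w_0=0$, and $w_1,w_2$ are parallel to the respective sides, so (S1) holds. The only active pair is $\{1,2\}$, and (S2) holds with the normals $v_i-v_0$. Proposition~\ref{prop:slide} and the upper bound of Theorem~\ref{thm:exp} give $\Ex(T)=2^{-\Theta(T)}$.

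\subsection{Case of no $120^\circ$ corner (probing strategy)}

The lower bound is in~\eqref{eq:known}. For the upper bound we use the following lemma, proved in Appendix~\ref{app:geom}. For a triple $v$, put $g(v)=d(v_1)+d(v_2)$.

\begin{lemma}[Rigidity in the plane]\label{lem:rigid}
Suppose that the planar set $X$ has no straight corner of angle $120^\circ$, and that $\delta$ is sufficiently small. Then the set $\cI$ of unit triangles with all vertices on $\partial K$ is finite, and there are $C,\rho>0$ such that all unit triangles $v,v'$ in $\RR^2$ satisfy:
\begin{enumerate}
\item[(a)] $\min\{1,\dist(v,\cI)\}\le C\max_id(v_i)$, where $\dist(v,\emptyset)=\infty$;
\item[(b)] if $v_0=v'_0$ and $\|v-v'\|\le\rho$, then $\|v-v'\|\le C\,(g(v)+g(v'))$.
\end{enumerate}
\end{lemma}

Fix $k\ge1$ and put $\tau=2^{-2^k}$. We reach a $\tau$-localized position with $O(k)$ queries, which proves the theorem. The strategy stops as soon as $\alpha\le\tau$, so we disregard that outcome of Lemma~\ref{lem:probe}. Let $M=48C_1$, and let $\theta\le1/M$ be a sufficiently small constant. The constants $C$ below depend on neither $\theta$ nor $k$.

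\paragraph{Step I: one deep cluster.}
Halve until $\alpha\le\theta$, and then probe every triangle of $\cI$. This takes $O(1)$ queries. Every feasible witness $x$ now satisfies $\min\{1,\dist(x,\cI)\}\ge\alpha/\theta$. So the localizing triangle $v$ satisfies $\min\{1,\dist(v,\cI)\}\ge(1/\theta-1)\alpha$. By Lemma~\ref{lem:rigid}(a) and the choice of $\theta$, some vertex has $d(v_i)\ge(M+1)\alpha$. Relabel so that $i=0$, and fix $H=M\alpha\le1$. From now on $W_0$ has depth at least $H$, and the current $\alpha$ is at most $H/M$.

\paragraph{Step II: squaring, or a second deep cluster.}
This step consists of phases of $O(1)$ queries. Suppose that a phase starts $\alpha$-localized at $v$, and put $\beta=\alpha^2/H$. Measure the edges $\{0,1\}$ and $\{0,2\}$ by Lemma~\ref{lem:edge}, using directions $u_1,u_2$. The angle between these directions is $60^\circ+O(\alpha)$. Using the updated cluster $W_0$, define a point $p$ by
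\[
\ip p{u_j}=\sup_{x\in W_0}\ip x{u_j}\qquad(j=1,2).
\]
Then $|p-v_0|\le C\alpha$.

Let $x$ be a feasible witness in any later $\alpha'$-localized position. Then $|x_0-x_j|\ge1-2\alpha'$. Lemma~\ref{lem:edge} gives $\ip{x_0-x_j}{u_j}\ge1-2\alpha'-16\beta$ and $\ip{p-x_j}{u_j}\le1+8\beta$. Thus $0\le\ip{p-x_0}{u_j}\le2\alpha'+24\beta$ for $j=1,2$, and
\begin{equation}\label{eq:apex}
|x_0-p|\le C(\alpha'+\beta).
\end{equation}

Let $\mathcal Z$ be the set of unit triangles $z$ with $z_0=p$ and $\|z-v\|\le\rho/2$. It is compact, and it contains a translate of $v$ because $\alpha\le\theta$. Choose $z\in\mathcal Z$ minimizing $g$, and probe it. Let the resulting position be $\alpha'$-localized at $v'$. If $\alpha'\le\beta$, begin a new phase.

Suppose instead that $\alpha'>\beta$. Take a feasible witness $x$, and let $y$ be the translate of $v'$ with $y_0=p$. By~\eqref{eq:apex}, $\|x-y\|\le C\alpha'$. Hence $\|y-v\|\le C\alpha$, so $y\in\mathcal Z$ and $g(z)\le g(y)$. Lemmas~\ref{lem:probe} and~\ref{lem:rigid}(b) give
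\[
\alpha'/\theta\le\|x-z\|\le C\alpha'+\|y-z\|\le C\alpha'+Cg(y)\le C\alpha'+Cg(x).
\]
For small $\theta$ this forces $g(x)\ge2(M+2)\alpha'$. Clusters have diameter at most $2\alpha'$, so $W_1$ or $W_2$ has depth at least $H':=M\alpha'$. In this case go to Step~III.

The ratio $\alpha/H$ starts below $1/2$, and each phase that does not lead to Step~III replaces it by at most its square. So within $k$ phases either $\alpha\le\tau$ or Step~III begins.

\paragraph{Step III: two deep clusters.}
Since $H'\le H\le1$, two clusters now have depth at least $H'$. The quantity $24C_1\alpha/H'$ starts at $1/2$ and is an upper bound for $\alpha$. By~\eqref{eq:square}, three queries square it. After $3k$ queries we have $\alpha\le\tau$.\qed

\appendix
\section{Technical Results}\label{app}

\subsection{Stability in Jung's theorem}\label{app:jung}

\begin{proof}[Proof of Lemma~\ref{lem:jung}]
By enlarging $C_0$ we may assume that $\eta$ is small in terms of $n$. In particular $(1+\eta)^2\le1+3\eta$. Let the smallest ball containing $x$ have center $o$ and radius $r\ge R$. Then $o=\sum_k\mu_kx_k$ for a probability vector $\mu$ supported on points at distance $r$ from $o$.

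(a) We have $\sum_{i\ne j}\mu_i\mu_j|x_i-x_j|^2=2r^2\ge\frac n{n+1}$ and $\sum_{i\ne j}\mu_i\mu_j=\frac n{n+1}-\sum_i(\mu_i-\frac1{n+1})^2$. Therefore
\[
\sum_{i\ne j}\mu_i\mu_j\bigl((1+\eta)^2-|x_i-x_j|^2\bigr)+(1+\eta)^2\sum_i\Bigl(\mu_i-\frac1{n+1}\Bigr)^2\le3\eta .
\]
All terms are nonnegative. The second sum shows that $\mu_i\ge1/(2n+2)$ for all $i$. The first then shows that $|x_i-x_j|=1+O(\eta)$. So the Gram matrix of the vectors $x_i-x_0$ is within $O(\eta)$ of that of a unit simplex. The coordinates of these vectors in their Gram--Schmidt basis depend smoothly on the Gram matrix, and (a) follows.

(b) Put the center of $v$ at the origin. Let $y=\sum_ib_iv_i$, with $\sum_ib_i=1$, be within $1+\eta$ of every $v_i$. With $\sigma=\sum_ib_i^2$,
\[
|y|^2=R^2+\frac{\sigma-1}2,\qquad|y-v_i|^2=\frac{\sigma+1}2-b_i .
\]
Put $\gamma=\gamma(y)=R^2+3\eta-|y|^2$. The two identities give $b_i\ge-\gamma$ for all $i$, and $\sigma\ge1-2\gamma$. If $\gamma$ were negative, all $b_i$ would be positive and yet $\sigma>1$, which is impossible. So $\gamma\ge0$.

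We claim that $y$ is within $O(\gamma)$ of a vertex. This is clear if $\gamma>1$. Otherwise let $b_m$ be the largest coordinate. The positive coordinates sum to at most $1+n\gamma$, so
\[
1-2\gamma\le\sigma\le b_m(1+n\gamma)+n\gamma^2 .
\]
Hence $b_m\ge1-O(\gamma)$. The other coordinates have sum at most $O(\gamma)$ and are each at least $-\gamma$, so they are all $O(\gamma)$ in absolute value. This proves the claim.

Let $v_{\pi(k)}$ be a vertex nearest to $x_k$. Since $\sum_k\mu_k|x_k|^2=r^2+|o|^2$,
\begin{equation}\label{eq:budget}
\sum_k\mu_k\gamma(x_k)+|o|^2\le3\eta .
\end{equation}
By the claim, $|\sum_k\mu_kv_{\pi(k)}|\le|o|+O(\eta)=O(\sqrt\eta)$. So all barycentric coordinates of this point are $\frac1{n+1}+O(\sqrt\eta)$. It follows that $\pi$ is a bijection and that $\mu_k\ge1/(2n+2)$ for all $k$. Now~\eqref{eq:budget} gives $\gamma(x_k)=O(\eta)$, and hence $|x_k-v_{\pi(k)}|=O(\eta)$.
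\end{proof}

\subsection{Geometric tools for inscribed simplices}\label{app:geom}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
For $e=(e_1,\dots,e_k)$ let $\Lambda(e)=(|y_i+e_i-y_j-e_j|^2-1)_{i<j}$. The points $y_i$ are affinely independent. So we can change any single edge length to first order, by moving one endpoint orthogonally to its other edges. Thus the derivative of $\Lambda$ at $0$ is surjective, and $\Lambda$ has a smooth local right inverse $\Psi$ with $\Psi(0)=0$. All choices of $y_1,\dots,y_k$ are congruent, so the bounds on $\Psi$ depend only on $n$. The lifted points have pairwise distances $1$ if
\[
e=\Psi\Bigl(\bigl(-[f(h+y_i+e_i)-f(h+y_j+e_j)]^2\bigr)_{i<j}\Bigr).
\]
For $\|e\|\le1$, the right side has size $O(\kappa^2)$ and is $O(\kappa^2)$-Lipschitz in $(h,e)$. The contraction principle gives a solution $e(h)$ with the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
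\textbf{Step I: two configurations are excluded at small scales.}
In this step $K$ is not rescaled. We show that for all small $D$, no equilateral triangle $v$ of side $D$ has either of the following properties.
\begin{enumerate}
\item[(P)] All three vertices lie on $\partial K$, and there is $w\ne0$ with $\ip{w_i-w_j}{v_i-v_j}=0$ for all $i,j$, such that each $w_i$ is zero or a one-sided tangent vector of $\partial K$ at $v_i$.
\item[(Q)] For $i=1,2$, the point $v_i$ lies on $\partial K$ and $v_i-v_0$ is an outer normal there.
\end{enumerate}
Suppose that such triangles exist along a sequence $D\to0$. We may assume that they converge to a point $p\in\partial K$. Near $p$, the boundary consists of two closed arcs $\Gamma_\pm$ starting at $p$. Let $L_\pm$ be the lines through the origin parallel to their tangents at $p$. By convexity, the chords of $\Gamma_\pm$, and the supporting lines at points of $\Gamma_\pm\setminus\{p\}$, become parallel to $L_\pm$ as they approach $p$. If $L_+=L_-$, the same holds for all chords near $p$.

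Assume (P), and normalize so that $\max_i|w_i|=1$. Assign each vertex to the arc containing it. If $v_i=p$, choose an arc to which $w_i$ is tangent. After passing to a subsequence and relabeling, $v_1$ and $v_2$ are both assigned to $\Gamma_+$. Then $w_1$, $w_2$ and the unit direction of $v_1-v_2$ are within $o(1)$ of $L_+$. Since $w_1-w_2\perp v_1-v_2$, we get $w_1-w_2\to0$. The vector $w$ is the velocity of a rigid motion of an equilateral triangle, so the three lengths $|w_i-w_j|$ are equal. Along a subsequence, all three $w_i$ therefore converge to one unit vector of $L_+$. Hence either $v_0$ is assigned to $\Gamma_+$ as well, or $L_-=L_+$. In both cases all three sides become parallel to $L_+$, which is impossible.

Assume (Q). The two supporting lines in question make an angle of $30^\circ$ with the chord $v_1v_2$. So for small $D$ the points $v_1,v_2$ do not lie on the same closed arc, and $p$ lies strictly between them. From $v_1$ to $v_2$ the normal turns by exactly $60^\circ$. This turning is the exterior angle at $p$ plus two nonnegative amounts, one from each arc, that tend to $0$. So the exterior angle is $60^\circ$, and both amounts vanish. The arcs from $p$ to $v_1$ and $v_2$ are then segments, and they form a straight corner of angle $120^\circ$. This contradicts the hypothesis.

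\smallskip\noindent\textbf{Step II: finiteness and part (a).}
Fix a small $D$ and rescale it to $1$. No sequence of unit triangles $v^k\ne z$ can converge to $z\in\cI$ with $\max_id(v^k_i)=o(\|v^k-z\|)$. Otherwise a limit point of $(v^k-z)/\|v^k-z\|$ would show that $z$ satisfies (P). In particular the compact set $\cI$ is discrete, and hence finite. If (a) failed for every $C$, there would be triangles $v^k\notin\cI$ with $\max_id(v_i^k)=o(\min\{1,\dist(v^k,\cI)\})$. A subsequence would converge to some $z\in\cI$, and it would be a sequence of the kind just excluded.

\smallskip\noindent\textbf{Step III: part (b).}
If (b) failed for all $C,\rho$, there would be unit triangles $v^k,\tilde v^k$ with $v^k_0=\tilde v^k_0$ and
\[
0<r_k:=\|v^k-\tilde v^k\|\to0,\qquad g(v^k)+g(\tilde v^k)=o(r_k).
\]
We may assume that both sequences converge to a triangle $v$, and then $v_1,v_2\in\partial K$. The triangles $v^k$ and $\tilde v^k$ differ by a small rotation about their common vertex. So for $i=1,2$ the segment $v^k_i\tilde v^k_i$ has length $r_k$ and becomes perpendicular to $v_i-v_0$. Moving its ends by $o(r_k)$ gives chords of $\partial K$ that shrink to $v_i$ and have the same limiting direction. Each such chord is parallel to a supporting line at a point of the short arc between its ends. In the limit, the line through $v_i$ perpendicular to $v_i-v_0$ supports $K$. Since $K$ contains both $v_1$ and $v_2$, the outer normal of this line is $v_i-v_0$. Thus $v$ satisfies (Q), a contradiction.
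\end{proof}

\subsection{Examples}\label{app:examples}

Claim~\ref{cl:shell} does not use convexity, so it applies to both examples.

\begin{proof}[Proof of Example~\ref{ex:pseudo}]
Let $\delta=0$, and query the point $0$. An answer $r$ leaves only the points of $X$ in $[r/(1+\epsilon),(1+\epsilon)r]$, and their number is bounded in terms of $\epsilon$ alone. Query all of them. An answer is zero exactly when the query is the secret, so a single feasible point remains.

Let $\delta>0$, and query the finitely many points larger than $D$. If $x<y$ are feasible, then either $y\le D$ or $y$ has been queried. In both cases $y-x\le D$, in the second by~\eqref{eq:shell}. So $\diam\Phi\le D$, and the error is at most the supremum of the Chebyshev radii of sets of diameter at most $D$. By Claim~\ref{cl:shell}, the responder can keep any such set feasible forever, so this error is optimal.
\end{proof}

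\begin{proof}[Proof of Example~\ref{ex:incomplete}]
A set of diameter at most $1$ lies on one side of $[0,1]$. It is therefore within $1/2$ of one of the points $-1/2,3/2\in X$. Every query is at some distance $s>0$ from $[0,1]$, and $s+1<\lambda s+1$. Choose $a<s$ with $s+1<\lambda a+1$. The answer $(1+\epsilon)a+\delta$ keeps all points of $X$ that are close enough to $0$ or to $1$. After finitely many such answers there are still feasible points on both sides of $[0,1]$, so every guess in $X$ has error greater than $1$.
\end{proof}

\end{document}
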